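# Clipped Gradient-Aware Model Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-Aware Model-based Policy Search (GAMPS) fits a possibly misspecified transition model by weighted maximum likelihood. Its guarantee on the policy gradient has an estimation error of order $N^{-1/4}$ for $N$ trajectories and a Kullback–Leibler approximation error. We give a model learner whose estimation error is of order $N^{-1/2}$, up to logarithms, whenever the weights have a second moment. It adapts to heavier tails without tuning. Its approximation error is a Hellinger distance with smaller weights, and the guarantee on the model holds for all bounded rewards at once. Lower bounds show that the dependence on sample size, model complexity, weights and horizon is optimal up to logarithms. We also prove that GAMPS itself cannot beat $N^{-1/4}$, and we correct the horizon factor in its published bound.

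## 1 Introduction

A model-based agent rarely has a model class that contains the true dynamics, so it must decide where the model should be accurate. D'Oro, Metelli, Tirinzoni, Papini and Restelli [1] let the policy gradient decide. Their algorithm, GAMPS, weights each transition by its importance ratio and by the score magnitudes that precede it. With $H=1/(1-\gamma)$ and rewards bounded by $R$, their main theorem [1, Theorem 5.1] states that

$$\|\widehat\nabla J-\nabla J\|_q\le\widetilde O(N^{-1/4})+\sqrt2\,\gamma RZH^2\inf_{m\in\mathcal P}\sqrt{\mathbb E_\eta D_{KL}(p\|m)}.\tag{1}$$

Here $\mathcal P$ is the model class, $Z$ the mean score magnitude, and $\eta$ the state-action distribution induced by the weights.

This bound has three weaknesses. The rate is slow. The KL divergence can be infinite for an excellent model. Finally, the proof writes $Q$ as an average of rewards under a probability distribution, which drops a factor $H$. Restoring that factor gives $H^3$, and we show that (1) is false as printed for every $\gamma>3/4$.

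In this paper we construct a model $\widehat p\in\mathcal P$ whose gradient bias is at most

$$\widetilde O\Big(RH\sqrt{\kappa v/N}\Big)+C\,RZH^{5/2}\inf_{m\in\mathcal P}\sqrt{\mathbb E_\eta h^2(p,m)},$$

where $v$ is the pseudo-dimension of $\mathcal P$, $\kappa$ is a second moment of the weights, and $h$ is the Hellinger distance. The main idea is to clip the weights at a level that need not grow with $N$. The clipped objective remains far from the unclipped one, but it still controls the gradient.

After fixing notation (Section 2), we bound the gradient bias by a clipped model error (Section 3) and design a learner that controls this error at all clipping levels together (Section 4). Section 5 contains the main theorem and the lower bounds, and Section 6 discusses earlier work. Complete proofs are in Appendix A.

## 2 Preliminaries

We use the setting of [1]. An MDP has transition kernel $p$, discount $\gamma\in(0,1)$ and a known reward with $|r|\le R$. We observe $N$ independent trajectories $(s_t,a_t)_{t\ge0}$ of a known behavior policy $\pi_b$. The symbol $\mathbb E$ refers to such a trajectory, and $\mathcal F_t=\sigma(s_0,a_0,\dots,s_t,a_t)$.

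We fix a differentiable policy $\pi=\pi_\theta\ll\pi_b$ with $\theta\in\mathbb R^d$, and a norm $\|\cdot\|=\|\cdot\|_q$ with $q\in[1,\infty]$. Put

$$g_t=\nabla_\theta\log\pi(a_t|s_t),\qquad b_t=\gamma^t\prod_{l\le t}\frac{\pi(a_l|s_l)}{\pi_b(a_l|s_l)},\qquad Z=\frac1H\,\mathbb E\sum_tb_t\|g_t\|,$$

and assume $0<Z<\infty$.

For a kernel $m$, let $Q^m$ and $V^m$ be the value functions of $\pi$ under $m$. The model-value-based gradient of [1] is $\nabla^mJ=\mathbb E\sum_tb_tg_tQ^m(s_t,a_t)$, and the true gradient is $\nabla J=\nabla^pJ$. We judge a model by

$$\operatorname{Bias}(m)=\sup_{|r|\le R}\|\nabla^mJ-\nabla J\|.$$

The weights of GAMPS and their normalized total are

$$\omega_t=b_t\sum_{l\le t}\|g_l\|,\qquad\Omega=\frac1H\sum_t\omega_t,$$

so that $\mathbb E\,\Omega=HZ$. The distribution $\eta$ is characterized by [1, Lemma 4.1]:

$$\mathbb E\sum_t\omega_tf(s_t,a_t)=H^2Z\,\mathbb E_\eta f.\tag{2}$$

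We write $h^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$, which is at most $\min\{1,\frac12D_{KL}(P\|P')\}$, and set $h_t(m)=h(p(\cdot|s_t,a_t),m(\cdot|s_t,a_t))$.

Models in $\mathcal P$ are given by densities with respect to a common reference measure, which may depend on $(s,a)$. The true kernel is arbitrary. As usual, we take suprema to be measurable and minima to be attained. The letter $C$ and the sign $\lesssim$ involve universal constants only.

## 3 Bias of the Model-Value-based Gradient

Scores along a trajectory partly cancel, which the weights $\omega_t$ ignore. We therefore use smaller weights.

**Definition 3.1.** Let

$$w_t=b_t\max_{k\le t}\|g_0+\dots+g_k\|,\qquad G=\frac1H\,\mathbb E\sum_tw_t,\qquad\mathcal E(m)=\mathbb E\sum_tw_th_t^2(m).$$

Since $w_t\le\omega_t$, we have $G\le HZ$ and $\mathcal E(m)\le H^2Z\,\mathbb E_\eta h^2(p,m)$.

**Theorem 3.2.** *Every kernel $m$ satisfies*

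$$\operatorname{Bias}(m)\le RH\Big(8\sqrt{G\,\mathcal E(m)}+29\,\mathcal E(m)\Big)\quad\text{and}\quad\operatorname{Bias}(m)\le37\,RZH^{5/2}\sqrt{\mathbb E_\eta h^2(p,m)}.$$

*Proof sketch.* The bias is a weighted sum of Bellman residuals. Each residual is controlled by a Hellinger distance and a conditional variance of $V^m$, and the weighted variances telescope.

The first bound can be smaller than the second by a factor $\sqrt H$. Suppose that $q=2$, $\|g_t\|\le1$, and $h(p,m)\le\bar h\le H^{-1/2}$ everywhere. The cumulative score is a martingale under $\pi$, so Doob's inequality gives $G\le2\sqrt H$. The first bound is then $O(RH^2\bar h)$.

The quantity $\mathcal E$ is hard to estimate, because rare trajectories can carry large weights or many errors. We limit both effects. For a level $L>0$, define

$$u_t^L=\min\{w_t/L,1\}\;\mathbf 1\Big\{\sum_{l\le t}w_l\le NHL\Big\}.$$

For any adapted weights $u_t\in[0,1]$, let

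$$A_u(m)=\sum_tu_th_t^2(m),\qquad D_u(m)=\mathbb E\min\{1,A_u(m)\}.$$

Call a pair $K\in(0,\infty]$, $\kappa\in(0,\infty)$ *admissible* if $\mathbb E[\Omega\min\{\Omega,K\}]\le\kappa$. Admissible pairs always exist. If $\Omega$ has a second moment, then $(\infty,\mathbb E\,\Omega^2)$ is one, and we read $\kappa/K=0$.

**Lemma 3.3.** *Let $(K,\kappa)$ be admissible, let $m$ be a kernel, let $L>0$, and put $\xi=L\,D_{u^L}(m)+G/N$. Then*

$$\operatorname{Bias}(m)\le RH\Big(84\sqrt{\xi\,(G+\xi+\kappa/L)}+6\kappa/K\Big).$$

The price of clipping, $\kappa/L$, multiplies the model error instead of being added to it. This is the source of the faster rate.

## 4 Clipped Gradient-Aware Model Learning

### 4.1 Learning the Transition Model

We compare models through the bounded substitute for the log-likelihood ratio of Baraud and Birgé [2],

$$\psi_{m,m'}=\frac{\sqrt{m'}-\sqrt m}{\sqrt{m'}+\sqrt m}\qquad(0/0:=0).$$

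Let $\phi$ be the projection of $\mathbb R$ onto $[-2,2]$. The evidence that one trajectory gives for $m'$ against $m$ is

$$F_u(m,m')=\phi\Big(\frac1{34}\sum_tu_t\,\psi_{m,m'}(s_{t+1}|s_t,a_t)\Big).$$

Let $\widehat F_u(m,m')$ be its average over the $N$ trajectories. It is antisymmetric in $(m,m')$.

Given a complexity bound $v\ge1$ and $\delta\in(0,1)$, set, for $j\in\mathbb Z$,

$$\epsilon_j^2=\frac{22}N\Big(v\log(41N^2H)+\log\frac{4(1+|j|)^2}\delta\Big).$$

The learned model is

$$\widehat p\in\arg\min_{m\in\mathcal P}\Phi(m),\qquad\Phi(m)=\sup_{L=2^j,\ j\in\mathbb Z}\ \sup_{m'\in\mathcal P}\ L\big[\widehat F_{u^L}(m,m')-\epsilon_j^2\big]_+.\tag{3}$$

Only finitely many $j$ contribute. Ties are broken with the plain weights $u_t^*=\gamma^t$: if some minimizer $m$ satisfies $\sup_{m'}\widehat F_{u^*}(m,m')\le\epsilon_0^2$, we choose such a minimizer.

The procedure needs no knowledge of the reward, the moments of the weights, or the degree of misspecification.

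### 4.2 Estimating the Policy Gradient

As in the analysis of [1], we take $Q^{\widehat p}$ to be computed exactly. We reserve a second batch of $N$ trajectories and evaluate $\mathbf g^{\widehat p}=\sum_tb_tg_tQ^{\widehat p}(s_t,a_t)$ on each.

Let $B=\lceil8\log(d/\delta)\rceil$ and assume $B\le N$. We form $B$ disjoint blocks of size $\lfloor N/B\rfloor$. The estimate $\widehat\nabla J$ is the coordinatewise median of the block means [3].

## 5 Theoretical Analysis

As in [1], we analyze one iteration of policy search. We need a single assumption.

**Assumption 1.** The class $\{(s,a,s')\mapsto m(s'|s,a):m\in\mathcal P\}$ has pseudo-dimension at most $v$.

Write $\mathcal E^*=\inf_{m\in\mathcal P}\mathcal E(m)$.

**Theorem 5.1 (main result).** *Under Assumption 1, the following statements hold together with probability at least $1-\delta$.*

*(a) For every admissible $(K,\kappa)$, with $\epsilon^2=\epsilon_0^2+\log(2+|\log\kappa|)/N$,*

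$$\operatorname{Bias}(\widehat p)\le\underbrace{C\,RH\big(\sqrt\kappa\,\epsilon+\kappa/K\big)}_{\text{estimation error}}+\underbrace{C\,RH\big(\sqrt{G\,\mathcal E^*}+\mathcal E^*\big)}_{\text{approximation error}}.$$

*(b) The approximation error may be replaced by $C\,RZH^{5/2}\inf_{m\in\mathcal P}\sqrt{\mathbb E_\eta h^2(p,m)}$.*

*(c) If $p\in\mathcal P$, then also $\operatorname{Bias}(\widehat p)\le C\,RZH^3\sqrt\chi\,\epsilon_0$. Here $\chi=\int(d\eta/d\nu_b)^2d\nu_b$, and $\nu_b$ is the discounted state-action distribution of $\pi_b$.*

If $\mathbb E\,\Omega^2<\infty$, the estimation error is $\widetilde O(RH\sqrt{v\,\mathbb E\,\Omega^2/N})$. More generally, suppose that $M=(\mathbb E\,\Omega^\beta)^{1/\beta}$ is finite for some $\beta\in(1,2]$. Taking $K=M\epsilon_0^{-2/\beta}$ and $\kappa=M^\beta K^{2-\beta}$ gives the estimation error

$$\widetilde O\big(RHM\,(v/N)^{1-1/\beta}\big),\tag{4}$$

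which beats $N^{-1/4}$ for every $\beta>4/3$. By part (c), when the class is correct, the same model depends only on state-action coverage, however heavy the trajectory weights are.

**Corollary 5.2.** *Let Assumption 1 hold and let $\kappa=\mathbb E\,\Omega^2<\infty$. As in [1], let $R^2c_2^2$ bound the second moment of each coordinate of $\mathbf g^m$ for all $m\in\mathcal P$. The value $c_2=2H\sqrt\kappa$ is always valid. With probability at least $1-2\delta$,*

$$\|\widehat\nabla J-\nabla J\|_q\le Rd^{1/q}c_2\sqrt{\frac{8B}N}+C\,RH\sqrt\kappa\,\epsilon+C\,RZH^{5/2}\inf_{m\in\mathcal P}\sqrt{\mathbb E_\eta h^2(p,m)}.$$

This is the direct replacement for (1). Our hypotheses and those of [1] are not formally nested. That paper bounds the pseudo-dimension of two classes of trajectory functions, while we bound that of the one-step densities. It also assumes $\mathbb E(\sum_t\omega_t\log m(s_{t+1}|s_t,a_t))^2\le c_1^2$ for all models, while we assume nothing about log-densities.

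The assumption on $c_1$ implies $\mathbb E\,\Omega^2\le c_1^2/(cH)^2$ as soon as one model has density at most $e^{-c}<1$ everywhere. The sufficient conditions in the appendix of [1] also imply $\mathbb E\,\Omega^2<\infty$, because they give $\|\omega_t\|_{L^2}=O((t+1)\gamma^{t/2})$.

We now turn to optimality.

**Theorem 5.3.** *Fix $\gamma$, integers $N,v\ge1$, and numbers $G>0$, $\kappa\ge G^2$ and $\mathcal E_0\in[0,G/16]$. There are two families of finite MDPs with $d=1$, the given $G$, and $\mathbb E\,\Omega^2=\kappa$. Each comes with a class satisfying Assumption 1, and the following holds for every learner, even one whose output lies outside $\mathcal P$.*

*(a) In the first family $p\in\mathcal P$, and some member has $\mathbb E\operatorname{Bias}(\widehat p)\ge\frac\gamma{16}RH\min\{G,\sqrt{\kappa v/N}\}$.*

*(b) In the second family $\mathcal E^*\le\mathcal E_0$, and some member has $\mathbb E\operatorname{Bias}(\widehat p)\ge\frac\gamma4RH\sqrt{G\mathcal E_0}$.*

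Thus Theorem 5.1(a) is minimax optimal up to logarithms when $\gamma\ge1/2$, $\kappa v/N\le G^2$ and $\mathcal E^*\le G/16$. If either of the last two conditions fails, the worst-case error is already at least of order $RHG$, which bounds $\|\nabla J\|$ itself. The proof also shows that (4) is optimal.

The last result explains why the learner and the horizon factor of [1] both had to change.

**Theorem 5.4.** *(a) For every $\gamma$ and $N\ge5$ there is a three-state MDP with $p\in\mathcal P$, $|\mathcal P|=2$ and $\mathbb E\,\Omega^2\le2$ with the following property. With probability at least $1/22$, the bias of the GAMPS model and the error of the GAMPS gradient are both at least $\gamma RHN^{-1/4}/8$. On that event, the assumptions of [1] hold with $c_1=2$, $c_2=H$ and $v=1$.*

*(b) For every $\gamma$ there are a finite MDP and a model $m$ with*

$$\operatorname{Bias}(m)\ge\frac\gamma{\sqrt2}RZH^{5/2}\sqrt{\mathbb E_\eta D_{KL}(p\|m)}>0.$$

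*Hence the exponent $5/2$ is sharp, and (1) fails for $\gamma>3/4$ and large $N$.*

## 6 Related Works

**Decision-aware model learning.** The closest work is [1], from which we take the problem, the model-value-based gradient and the idea of weighting by scores. Abachi et al. [4] match gradients directly and bound the population error through total variation. Voloshin et al. [5] learn models against classes of value and ratio functions. Dann et al. [6] point out a fourth-root rate for likelihood losses in an online game and use critic losses instead. Their critic bounds require bounded occupancy ratios and measure misspecification under the data distribution. Ours measure it only where the gradient needs accuracy, and they allow unbounded ratios.

**Hellinger analyses.** For a correct model class, maximum likelihood gives root-$N$ guarantees under state-action coverage [7], and Theorem 5.1(c) only shows that our learner retains this property. Wang et al. [8] obtain horizon-free bounds for correct classes. We borrow from that line of work the combination of a Hellinger mean–variance inequality with the law of total variance. Foster et al. [9] use stopping times for a related purpose in imitation learning.

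Our tests build on $\rho$-estimation [2], which Rohatgi et al. [10] apply to unweighted sequence models. The deviation bound uses offset symmetrization [11]. Our additions are the clipped bias inequality, a test for random adapted weights, and the resulting gradient-aware oracle inequality.

**Importance weighting.** Clipping is classical, typically at a level of order $\sqrt N$ that makes the clipping bias vanish [12, 13]. Our comparison across levels is in the spirit of Lepski's method [14].

For one fixed reward, model-free estimators already reach the rate $N^{-1/2}$ with no approximation term. Importance sampling does so when its variance is finite, and [15, 16] do so under assumptions on value or ratio estimates. Theorem 5.1 concerns a single model in an arbitrary class that serves all rewards. For that task, the proof of Theorem 5.3(b) shows that no method, model-free or not, avoids the approximation term.

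## 7 Discussion and Conclusions

Gradient-aware model learning is possible at the root-$N$ rate under misspecification, with a Hellinger approximation error and the optimal dependence on the horizon. Weighted maximum likelihood misses this rate because one heavily weighted trajectory can determine its choice.

The result is statistical. Problem (3) is a min–max problem for which we give no efficient algorithm in general, and our constants are large. The guarantee is for a policy fixed independently of the data, so reusing one batch over many adaptive iterations requires a further uniformity argument.

## Appendix A: Proofs and Derivations

### A.1 Proofs of Section 3

Fix $m$ and $r$, and rescale so that $RH=1$. Then $|r|\le1-\gamma$ and all value functions lie in $[-1,1]$. Write $Q_t=Q^m(s_t,a_t)$, $V_t=V^m(s_t)$, $h_t=h_t(m)$, and

$$Y_t=r(s_t,a_t)+\gamma V_{t+1},\qquad e_t=\mathbb E[Y_t|\mathcal F_t]-Q_t,\qquad\sigma_t^2=\operatorname{Var}(Y_t|\mathcal F_t).$$

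Thus $e_t=\int\gamma V^m\,d(p-m)$, with both kernels taken at $(s_t,a_t)$. Center $\gamma V^m$ under $p$, which leaves it bounded by $2$, and use

$$m-p=2\sqrt p\,(\sqrt m-\sqrt p)+(\sqrt m-\sqrt p)^2.$$

Cauchy–Schwarz gives $|e_t|\le2\sqrt2\,h_t\sigma_t+4h_t^2$. Consequently,

$$2|e_t|\le\tfrac12\sigma_t^2+24h_t^2,\qquad|e_t|\le h_ty_t,\quad\text{where }y_t=(16\sigma_t^2+32h_t^2)^{1/2}.\tag{5}$$

**Lemma A.1.** *For every stopping time $T\le\infty$,*

$$\|\nabla J-\nabla^mJ\|\le\mathbb E\sum_{t<T}w_t|e_t|+2\,\mathbb E[\Omega\mathbf 1_{T<\infty}].$$

*Proof.* Let $\Delta_t=Q^p(s_t,a_t)-Q_t$. Then $|\Delta_t|\le2$ and $\nabla J-\nabla^mJ=\mathbb E\sum_tg_tb_t\Delta_t$. The Bellman equations give $b_t\Delta_t=b_te_t+\mathbb E[b_{t+1}\Delta_{t+1}|\mathcal F_t]$. Since $\mathbb E[b_n|\mathcal F_t]=\gamma^{n-t}b_t\to0$, iterating shows that on $\{t<T\}$,

$$b_t\Delta_t=\mathbb E\Big[\sum_{t\le k<T}b_ke_k+\mathbf 1_{T<\infty}b_T\Delta_T\,\Big|\,\mathcal F_t\Big].$$

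Substitute this in the terms with $t<T$ and exchange the sums, which is allowed because $\mathbb E\,\Omega<\infty$. The residuals contribute $\mathbb E\sum_{k<T}b_k(g_0+\dots+g_k)e_k$, whose norm is at most $\mathbb E\sum_{k<T}w_k|e_k|$.

All remaining terms together have norm at most $2\sum_t\mathbb E[\mathbf 1_{T<\infty}\|g_t\|b_{t\vee T}]$. For each $s$ we have $b_s=H^{-1}\mathbb E[\sum_{k\ge s}b_k|\mathcal F_s]$. Applying this on each event $\{t\vee T=s\}$ bounds the remaining terms by

$$2\,\mathbb E\Big[\mathbf 1_{T<\infty}\frac1H\sum_t\|g_t\|\sum_{k\ge t}b_k\Big]=2\,\mathbb E[\Omega\mathbf 1_{T<\infty}].\qquad\square$$

Taking $T=0$ gives the crude bound

$$\|\nabla J-\nabla^mJ\|\le2\,\mathbb E\,\Omega=2HZ.\tag{6}$$

We next record some facts about the weights. Let $\lambda_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$. Then $w_{t+1}\ge\gamma\lambda_{t+1}w_t$, so $\mathbb E[w_k|\mathcal F_t]\ge\gamma^{k-t}w_t$ for $k\ge t$. Therefore

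$$w_t\le\mathbb E\Big[\frac1H\sum_kw_k\,\Big|\,\mathcal F_t\Big]\le\mathbb E[\Omega|\mathcal F_t].\tag{7}$$

**Lemma A.2.** *Let $(K,\kappa)$ be admissible and let $w_*=\min\{K,\sup_tw_t\}$. Then $\mathbb E[\Omega w_*]\le2\kappa$ and $\mathbb E\,w_*^2\le4\kappa$. Moreover, $\mathbb E[\Omega\mathbf 1_E]\le\sqrt{\kappa\Pr(E)}+\kappa/K$ for every event $E$.*

*Proof.* Applying (7) at the first time that $w_t>y$ gives

$$y\Pr(\sup_tw_t>y)\le\mathbb E[\Omega\mathbf 1\{\sup_tw_t>y\}].$$

For finite $K$, integrating over $y\in(0,K)$ yields $\mathbb E\,w_*^2\le2\,\mathbb E[\Omega w_*]<\infty$. Also,

$$\Omega w_*\le(\Omega\wedge K)^2+\tfrac14w_*^2+K(\Omega-K)_+=\Omega(\Omega\wedge K)+\tfrac14w_*^2.$$

Hence $\mathbb E[\Omega w_*]\le\kappa+\frac12\mathbb E[\Omega w_*]$, which proves the first two claims. Monotone convergence extends them to $K=\infty$.

For the last claim, use Cauchy–Schwarz on $\{\Omega\le K\}$, together with $\mathbb E[\Omega\mathbf 1_{\Omega>K}]\le\kappa/K$. $\square$

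**Lemma A.3.** *Let $T$ be a stopping time and let $I_k=\mathbb E\sum_{t<T}w_t^kh_t^2$. Then*

$$\mathbb E\sum_{t<T}w_ty_t^2\le64G+800I_1.$$

*If $(K,\kappa)$ is admissible and $w_t\le K$ for all $t<T$, then also*

$$\mathbb E\sum_{t<T}w_t^2y_t^2\le192\kappa+800I_2.$$

*Proof.* Convexity gives $Y_t^2\le1-\gamma+\gamma V_{t+1}^2$. Since $V_{t+1}^2\le1$, it follows that $Y_t^2\le1-\gamma^k+\gamma^kV_{t+1}^2$ for $k=1,2$. On the other hand, $\mathbb E[Y_t^2|\mathcal F_t]=\sigma_t^2+(Q_t+e_t)^2$. Therefore

$$\sigma_t^2-2|e_t|\le1-\gamma^k+\gamma^k\,\mathbb E[V_{t+1}^2|\mathcal F_t]-Q_t^2.\tag{8}$$

Let $\varphi(x)=x^2$ for $|x|\le K$, and $\varphi(x)=2K|x|-K^2$ otherwise. This function is even and convex. Define the potentials $P_{1,t}=w_tQ_t^2$ and $P_{2,t}=\varphi(w_tQ_t)$. On $\{t<T\}$,

$$P_{k,t}=w_t^kQ_t^2,\qquad\mathbb E[P_{k,t+1}|\mathcal F_t,s_{t+1}]\ge\gamma^kw_t^kV_{t+1}^2.$$

The inequality follows from $w_{t+1}\ge\gamma\lambda_{t+1}w_t$ and Jensen's inequality. For $k=1$, apply Jensen to the square under $\pi$. For $k=2$, apply it to $\varphi$ under $\pi_b$, using $\mathbb E[\lambda_{t+1}Q_{t+1}|\mathcal F_t,s_{t+1}]=V_{t+1}$.

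Multiply (8) by $w_t^k$ and sum over $t<T\wedge n$. The potentials telescope, so

$$\mathbb E\sum_{t<T\wedge n}w_t^k(\sigma_t^2-2|e_t|)\le(1-\gamma^k)\,\mathbb E\sum_{t<T}w_t^k+\mathbb E\,P_{k,T\wedge n}.$$

For $k=1$, both terms on the right are at most $G$, the second by (7).

For $k=2$, the first term is at most $2\,\mathbb E[\Omega w_*]\le4\kappa$. The second is at most $\mathbb E\,\varphi(\Omega)\le2\kappa$, by (7) and Jensen's inequality.

The right side is thus at most $M_k$, where $M_1=2G$ and $M_2=6\kappa$. Applying (5) and letting $n\to\infty$ gives $\mathbb E\sum_{t<T}w_t^k\sigma_t^2\le2M_k+48I_k$. The claims follow from the definition of $y_t$. $\square$

**Proof of Theorem 3.2.** Take $T=\infty$ and write $\mathcal E=\mathcal E(m)$. Lemma A.1, (5), Cauchy–Schwarz and Lemma A.3 give

$$\|\nabla J-\nabla^mJ\|\le\sqrt{\mathcal E\,(64G+800\,\mathcal E)},$$

which implies the first bound.

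If $\mathcal E\le HZ$, the first bound is at most $37\sqrt{HZ\mathcal E}$. If $\mathcal E>HZ$, the same estimate follows from (6). Now use $\mathcal E\le H^2Z\,\mathbb E_\eta h^2(p,m)$. $\square$

**Proof of Lemma 3.3.** Write $u=u^L$ and $\bar w_t=w_t\wedge L$. Let $T$ be the first time $t$ at which

$$\sum_{l\le t}u_lh_l^2>1,\qquad\text{or}\qquad\sum_{l\le t}w_l>NHL,\qquad\text{or}\qquad w_t>K.$$

For $t<T$ we have $\bar w_t=Lu_t$. Hence $S=\sum_{t<T}\bar w_th_t^2$ is at most $L\min\{1,A_u(m)\}$. In particular, $S\le L$ and $\mathbb E\,S\le\xi$.

Considering $w_t\le L$ and $w_t>L$ separately shows that, for $t<T$ with $w_t>0$,

$$\frac{w_t^2}{\bar w_t}\le w_t+\frac{w_t^2}L\le2\bar w_t\Big(1+\frac{w_*^2}{L^2}\Big).$$

The second inequality and Lemma A.2 give

$$I_1+I_2/L\le2\,\mathbb E\,S+2\,\mathbb E[Sw_*^2]/L^2\le2\xi+8\kappa/L.$$

The first inequality, (5), Cauchy–Schwarz and Lemma A.3 then give

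$$\Big(\mathbb E\sum_{t<T}w_t|e_t|\Big)^2\le\xi\;\mathbb E\sum_{t<T}\Big(w_t+\frac{w_t^2}L\Big)y_t^2\le\xi\Big(64G+1600\,\xi+6592\,\frac\kappa L\Big).$$

The right side is at most $82^2\,\xi(G+\xi+\kappa/L)$.

Finally, Markov's inequality for each of the three stopping conditions yields

$$\Pr(T<\infty)\le D_u(m)+\frac G{NL}+\frac{4\kappa}{K^2}=\frac\xi L+\frac{4\kappa}{K^2}.$$

By Lemma A.2, $2\,\mathbb E[\Omega\mathbf 1_{T<\infty}]\le2\sqrt{\xi\kappa/L}+6\kappa/K$. Insert both estimates in Lemma A.1. The resulting bound does not depend on $r$. $\square$

### A.2 Analysis of the Learner of Section 4

Here $u$ denotes adapted weights in $[0,1]$ with $\sum_tu_t\le NH$. Both $u^L$ and $u^*$ qualify. We use two published results.

* **Baraud and Birgé [2, Proposition 3].** For any densities $m,m'$ and any probability $P$,
$$\int\psi_{m,m'}\,dP\le4h^2(P,m)-\tfrac38h^2(P,m'),\qquad\int\psi_{m,m'}^2\,dP\le3\sqrt2\,\big(h^2(P,m)+h^2(P,m')\big).$$
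* **Haussler [17].** Let a class of $[0,1]$-valued functions have pseudo-dimension at most $v$, and let $a\in(0,1]$. For any probability measure, the class contains an $a$-net in $L^1$ of size at most $e(v+1)(2e/a)^v$.

**Lemma A.4.** *With $F=F_u(m,m')$,*

$$\mathbb E[F+F^2/8]\le\tfrac3{16}\,\mathbb E\,A_u(m)-\tfrac1{272}D_u(m').$$

*Proof.* Let $X_t=u_t\psi_{m,m'}(s_{t+1}|s_t,a_t)/34$ and $X=\sum_tX_t$. We have $e^x\le1+x+x^2$ for $|x|\le1$, as well as $u_t^2\le u_t$ and $3\sqrt2\le34/8$. The two cited inequalities therefore give

$$\mathbb E[e^{X_t}|\mathcal F_t]\le\exp\big(u_th_t^2(m)/8-u_th_t^2(m')/136\big).$$

Iterating, and noting that all the sums are bounded, we obtain

$$\mathbb E\exp\big(X-A_u(m)/8+A_u(m')/136\big)\le1.\tag{9}$$

Let $f=\phi+\phi^2/8$, which is $\frac32$-Lipschitz. We claim that for all $x\in\mathbb R$ and $z\ge0$,

$$f(x)+\tfrac12\min\{1,z\}\le e^{x+z}-1.\tag{10}$$

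It suffices to treat $z\le1$. For $|x|\le2$, the inequality $e^y\ge(1+y/2)^2$, valid for $y\ge-2$, gives

$$e^{x+z}-1\ge x+z+\tfrac14(x+z)^2\ge x+\tfrac18x^2+z-\tfrac14z^2\ge f(x)+\tfrac12z.$$

For $x>2$, the claim follows from the case $x=2$ by monotonicity. For $x<-2$, the left side of (10) is at most $-1$.

Apply (10) with $x=X-A_u(m)/8$ and $z=A_u(m')/136$, take expectations, and use (9). The lemma follows because $f(X)\le f(x)+\frac3{16}A_u(m)$. $\square$

**Lemma A.5.** *Fix $m\in\mathcal P$, $u$ and $\delta'\in(0,1)$. Under Assumption 1, with probability at least $1-\delta'$, all $m'\in\mathcal P$ satisfy*

$$\widehat F_u(m,m')\le\tfrac3{16}\,\mathbb E\,A_u(m)-\tfrac1{272}D_u(m')+\frac{22}N\Big(v\log(41N^2H)+\log\frac1{\delta'}\Big).$$

*Proof.* Let $F$ range over $\{F_u(m,m'):m'\in\mathcal P\}$. Write $F_i$ for its value on trajectory $i$, and $F_i'$ for its value on an independent copy. Put

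$$U=\sup_F\sum_i\big(F_i-\mathbb E[F+F^2/8]\big).$$

With $\widetilde F=F+F^2/16$,

$$F_i-F_i'-F_i'^2/8=(\widetilde F_i-\widetilde F_i')-(F_i^2+F_i'^2)/16.$$

Jensen's inequality and the exchangeability of each pair give $\mathbb E\,e^{U/21}\le\mathbb E\sup_Fe^{W(F)/21}$, where

$$W(F)=\sum_i\Big[\varsigma_i(\widetilde F_i-\widetilde F_i')-(F_i^2+F_i'^2)/16\Big]$$

and the $\varsigma_i$ are independent uniform signs.

Condition on the $2N$ trajectories. We have $|\widetilde F|\le\frac98|F|$, $\cosh x\le e^{x^2/2}$ and $\frac1{21}\cdot\frac{81}{64}\le\frac1{16}$. Hence $\mathbb E_\varsigma e^{W(F)/21}\le1$ for each $F$. Moreover, $W$ is $\frac32$-Lipschitz for the $\ell^1$ norm of the vector $(F_i,F_i')_{i\le N}$.

At each transition, $\psi_{m,m'}$ is a nondecreasing function of the value of $m'$. So the class $\{(1+\psi_{m,m'})/2:m'\in\mathcal P\}$ has pseudo-dimension at most $v$.

Give each transition of the $2N$ trajectories its weight $u_t$. The total mass is at most $2N^2H$, and if it is zero, all the vectors vanish. Otherwise, apply Haussler's bound to the normalized measure with $a=1/(N^2H)$. Since $\phi$ is $1$-Lipschitz, this gives a net of the vectors $(F_i,F_i')_{i\le N}$ with $\ell^1$ radius at most $1$ and size at most $(41N^2H)^v$. Therefore

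$$\mathbb E\,e^{U/21}\le e^{1/14}(41N^2H)^v.$$

Markov's inequality and Lemma A.4 complete the proof. $\square$

**Lemma A.6.** *Under Assumption 1, with probability at least $1-\delta$, every level $L=2^j$ satisfies*

$$L\,D_{u^L}(\widehat p)\le102\,\mathcal E^*+544\,L\epsilon_j^2.$$

*If $p\in\mathcal P$, then on the same event $D_{u^*}(\widehat p)\le544\,\epsilon_0^2$.*

*Proof.* Fix $m\in\mathcal P$. Apply Lemma A.5 to each $u^{2^j}$ with $\delta'=\delta/(4(1+|j|)^2)$, and to $u^*$ with $\delta'=\delta/4$. These probabilities sum to less than $\delta$.

Since $Lu_t^L\le w_t$, on the resulting event we have, for all $L=2^j$ and all $m'$,

$$L\widehat F_{u^L}(m,m')\le\tfrac3{16}\mathcal E(m)-\tfrac1{272}L\,D_{u^L}(m')+L\epsilon_j^2.$$

In particular, $\Phi(\widehat p)\le\Phi(m)\le\frac3{16}\mathcal E(m)$. By antisymmetry,

$$-L\widehat F_{u^L}(m,\widehat p)=L\widehat F_{u^L}(\widehat p,m)\le\tfrac3{16}\mathcal E(m)+L\epsilon_j^2.$$

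Adding the two displays, with $m'=\widehat p$, proves the first claim with $\mathcal E(m)$ in place of $\mathcal E^*$. Along a sequence with $\mathcal E(m)\downarrow\mathcal E^*$, the events on which this conclusion holds decrease. Their intersection therefore has probability at least $1-\delta$.

If $p\in\mathcal P$, take $m=p$. Then $\Phi(p)=0$, and $\widehat F_{u^*}(p,m')\le\epsilon_0^2-D_{u^*}(m')/272$ for all $m'$. So $p$ is a minimizer that meets the tie-breaking condition, and hence so is $\widehat p$. This gives

$$-\epsilon_0^2\le\widehat F_{u^*}(p,\widehat p)\le\epsilon_0^2-D_{u^*}(\widehat p)/272.\qquad\square$$

### A.3 Proofs of Section 5

**Proof of Theorem 5.1.** Work on the event of Lemma A.6, with $RH=1$.

(a) Lemma A.2 gives $G\le\mathbb E\,\Omega\le\sqrt\kappa+\kappa/K$. If $\epsilon\ge1$ or $\kappa/K\ge\sqrt\kappa$, the claim follows from (6). Otherwise $\epsilon<1$ and $G\le2\sqrt\kappa$, and we set

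$$L_*=\frac\kappa{G+\sqrt\kappa\,\epsilon}.$$

Since $\epsilon^2\ge1/N$, we have $\sqrt\kappa/3\le L_*\le\sqrt{N\kappa}$.

Choose $L=2^j\in[L_*,2L_*)$. Then $|j|\lesssim1+|\log\kappa|+\log N$, so $\epsilon_j\lesssim\epsilon$. Also $G/N\le6L_*\epsilon^2$. By Lemma A.6, the quantity $\xi$ of Lemma 3.3 for $m=\widehat p$ satisfies

$$\xi\lesssim\mathcal E^*+L_*\epsilon^2\le\mathcal E^*+\sqrt\kappa\,\epsilon.$$

Since $G+\kappa/L\le2\kappa/L_*$, it follows that

$$\xi\Big(G+\xi+\frac\kappa L\Big)\lesssim\mathcal E^*(G+\sqrt\kappa\,\epsilon)+\kappa\epsilon^2+\xi^2\lesssim G\mathcal E^*+(\mathcal E^*)^2+\kappa\epsilon^2.$$

Lemma 3.3 gives the claim.

(b) If $\mathcal E^*\le HZ$, then $\sqrt{G\mathcal E^*}+\mathcal E^*\le2\sqrt{HZ\mathcal E^*}$. Otherwise, (6) bounds the entire bias by $2\sqrt{HZ\mathcal E^*}$. Conclude with $\mathcal E^*\le H^2Z\inf_m\mathbb E_\eta h^2(p,m)$.

(c) Because $A_{u^*}\le H$,

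$$\mathbb E_{\nu_b}h^2(p,\widehat p)=\mathbb E\,A_{u^*}(\widehat p)/H\le D_{u^*}(\widehat p)\le544\,\epsilon_0^2.$$

The residual $|e_t|$ is at most the $L^1$ distance between the two kernels, hence at most $2\sqrt2\,h_t$. Lemma A.1 with $T=\infty$, identity (2) and Cauchy–Schwarz give

$$\operatorname{Bias}(\widehat p)\le2\sqrt2\,H^2Z\,\mathbb E_\eta h(p,\widehat p)\le2\sqrt2\,H^2Z\sqrt{544\,\chi}\;\epsilon_0.\qquad\square$$

**Proof of Corollary 5.2.** Condition on $\widehat p$ and fix a coordinate. By Chebyshev's inequality, each block mean is within $Rc_2\sqrt{8B/N}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-B/8}\le\delta/d$. A union bound and Theorem 5.1(b) give the stated inequality.

To check the value of $c_2$, let $W_n=\sum_{t\le n}b_t\|g_t\|$, which is at most $H\Omega$ and so is square-integrable. Using $b_t=H^{-1}\mathbb E[\sum_{k\ge t}b_k|\mathcal F_t]$,

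$$\mathbb E\,W_n^2\le2\,\mathbb E\sum_{t\le n}W_tb_t\|g_t\|\le2\,\mathbb E[W_n\Omega].$$

Hence $\mathbb E\,W_n^2\le4\kappa$. Finally, $\|\mathbf g^m\|\le RH\sup_nW_n$. $\square$

In the remaining constructions, the initial state $s_0$ has three actions $+,-,\circ$ and is left after one step. All other states are absorbing and have a single action, both under $p$ and under every model in $\mathcal P$. Gradients are taken at $\theta=0$.

**Proof of Theorem 5.3.** Put $\Lambda=\kappa/G^2\ge1$, and let

$$\pi_\theta(\pm|s_0)=\frac{1\pm G\theta}2,\qquad\pi_b(\pm|s_0)=\frac1{2\Lambda}.$$

Then $w_t=\omega_t$. The total weight $\Omega$ equals $G\Lambda$ with probability $1/\Lambda$ and is zero otherwise, so $G$ and $\kappa$ have the prescribed values.

Actions $-$ and $\circ$ lead to a sink. For $\varsigma\in\{\pm1\}^n$ and $\alpha\in[0,1/2]$, the kernel $p_\varsigma$ sends action $+$ to the state $(i,y)\in\{1,\dots,n\}\times\{\pm1\}$ with probability $(1+\alpha\varsigma_iy)/(2n)$. With $d_{\rm Ham}$ the Hamming distance,

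$$\sup_{|r|\le R}|\nabla J_\varsigma-\nabla J_{\varsigma'}|=\gamma RHG\alpha\;d_{\rm Ham}(\varsigma,\varsigma')/n.\tag{11}$$

The map $r\mapsto\nabla^{\widehat p}J=\sum_a\nabla_\theta\pi(a|s_0)Q^{\widehat p}(s_0,a)$ depends on $\varsigma$ only through the data. The argument below applies to any estimate of the map $r\mapsto\nabla J$. Let $\widehat\varsigma$ index the true map nearest to the estimate in supremum norm. By the triangle inequality, the loss is at least half of (11) with $\varsigma'=\widehat\varsigma$.

The laws of the data under two neighboring sign vectors have KL divergence

$$\frac N{2\Lambda}\cdot\frac\alpha n\log\frac{1+\alpha}{1-\alpha}\le\frac{2N\alpha^2}{\Lambda n}.$$

If $\alpha^2\le\Lambda n/(4N)$, Pinsker's inequality bounds their total variation distance by $1/2$. As in Assouad's lemma, each coordinate of a uniformly drawn $\varsigma$ is then misidentified with probability at least $1/4$. Hence some $\varsigma$ has expected loss at least $\gamma RHG\alpha/8$.

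For (a), take $n=v$, $\alpha=\frac12\min\{1,\sqrt{\Lambda v/N}\}$ and $\mathcal P=\{p_\varsigma\}$. This class has $2^v$ elements, so Assumption 1 holds.

For (b), take $n=N$ and $\alpha=2\sqrt{\mathcal E_0/G}$. Let $\mathcal P$ contain only the kernel $m_0$ obtained by setting $\alpha=0$. Then $\mathcal E(m_0)\le\frac G2\cdot\frac{\alpha^2}2=\mathcal E_0$.

Finally, for $N\ge v$, the choice $\Lambda=N/v$ in (a) gives $(\mathbb E\,\Omega^\beta)^{1/\beta}=G(N/v)^{1-1/\beta}$ and expected loss at least $\gamma RHG/16$. This matches (4). $\square$

**Proof of Theorem 5.4.** (a) On the actions $(+,-,\circ)$, let

$$\pi_b=\big(\tfrac12,\ \tfrac12-\tfrac1N,\ \tfrac1N\big),\qquad\pi_\theta=\Big(\tfrac{1+\theta}2,\ (1-\theta)\big(\tfrac12-\tfrac1{\sqrt N}\big),\ \tfrac{1-\theta}{\sqrt N}\Big),\quad|\theta|\le\tfrac12.$$

The scores at $\theta=0$ are $(1,-1,-1)$. Thus $\Omega=\omega_0$ equals $1$ after $+$, is at most $1$ after $-$, and equals $\sqrt N$ after $\circ$. In particular, $\mathbb E\,\Omega^2\le2$.

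There are two absorbing states $y=\pm1$ with reward $Ry$, and the reward at $s_0$ is zero. Under $p$, the next state is uniform after every action, so $\nabla J=0$. Under the other model $m$, its mean after $(+,-,\circ)$ is $(\alpha,0,-\frac12)$, where $\alpha=N^{-1/4}/2$.

Consider the event on which:

1. exactly one trajectory uses $\circ$, and it moves to $-1$;
2. at least $(N-1)/2$ trajectories use $+$;
3. at least half of the trajectories that use $+$ move to $+1$.

The first condition has probability $\frac12(1-1/N)^{N-1}\ge1/(2e)$. Each later condition has conditional probability at least $1/2$. The event therefore has probability at least $1/(8e)>1/22$.

On this event, the weighted log-likelihood of $m$ exceeds that of $p$ by at least

$$\sqrt N\log\tfrac32+\tfrac N2\log(1-\alpha^2)\ge\sqrt N\big(\log\tfrac32-\tfrac14\big)>0.$$

So GAMPS selects $m$, and $\nabla^mJ\ge\gamma RH\alpha/2$. Its gradient estimate is the sample mean of $\mathbf g^m$. Every term of this mean is nonnegative, and at least $N/4$ terms equal $\gamma RH\alpha$. Both errors are thus at least $\gamma RHN^{-1/4}/8$.

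It remains to check the assumptions of [1]. For either model, the weighted log-likelihood of a trajectory is at most $\Omega\log4$ in absolute value, and $|\mathbf g|\le RH\Omega/2$. Neither function depends on $\theta$, because $\pi_\theta$ is affine in $\theta$ and the action values do not involve it. Each of the two function classes therefore has two elements. The population second moment of $\Omega$ is at most $2$, and so is its empirical second moment on the event. Hence $c_1=2$, $c_2=H$ and $v=1$ are valid.

(b) Use the construction of Theorem 5.3 with $n=\Lambda=G=1$, $\varsigma_1=1$, $\alpha=1/2$ and $m=m_0$. Give the state $(1,y)$ reward $Ry$ and all other states reward zero. Then $\nabla^mJ=0$, $\nabla J=\gamma RH\alpha/2$ and $Z=1/H$.

The kernels differ only at $(s_0,+)$, where their KL divergence is positive and at most $\alpha^2$. By (2), $\mathbb E_\eta D_{KL}(p\|m)\le\alpha^2/(2H)$, which proves the stated inequality.

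For $\mathcal P=\{m\}$, the GAMPS estimate is zero for every $N$. Its error is at least $\sqrt H/2$ times the approximation term in (1), and $\sqrt H/2>1$ when $\gamma>3/4$. $\square$
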